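\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{sectsty}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{conditionR}{Condition R}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CO}{\mathrm{CO}}
\newcommand{\bCO}{\mathbf{CO}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\sectionfont{\bfseries\large\sffamily}
\subsectionfont{\bfseries\sffamily\normalsize}

\begin{center}
{\sffamily\bfseries\LARGE Testing the average cluster effect ratio in paired encouragement experiments: a short proof of validity by one projection\par}
\end{center}

\vspace{0.4cm}
\noindent\textsf{\textbf{Abstract}: When an instrumental variable acts on whole clusters, the treatment effect may differ from one cluster to the next. Zhang, Heng, Mackay and Ye (2020) summarized these effects by the average cluster effect ratio, and their main result is the asymptotic validity of a two-step randomization-based test for it. Their argument finds the probability limit of a regression-assisted variance estimator. We show that this limit is not needed. If the unknown vector of pair effects is added to the regressors, the residual sum of squares can only decrease, and what remains is the true variance minus the squared length of a low-rank projection of the noise. Markov's inequality disposes of the latter. The resulting proof is short and gives more than the original theorem: it needs no moment conditions on the covariates or the pair effects, leverages need not vanish, and the number of covariates may grow with the number of pairs.}

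\vspace{0.3cm}
\noindent\textsf{\textbf{Keywords}: Conservative variance estimation; Effect ratio; Instrumental variable; Matched pairs; Randomization-based inference}

\section{Introduction}

\subsection{Cluster-level encouragement and the average cluster effect ratio}

In many medical studies the encouragement to take a treatment is shared by a group of patients, such as those seen by one surgeon, while the treatment received varies within the group. Pairing similar clusters that differ in their encouragement allows such data to be analyzed as a paired cluster-randomized experiment with noncompliance. The usual estimand is then an effect ratio: the total effect of encouragement on the outcome divided by its total effect on the treatment received \citep{imai2009,baiocchi2010}.

\citet{zhang2020}, henceforth ZHMY, proposed to form this ratio within each cluster and then average. The resulting average cluster effect ratio (ACER) has one unobserved denominator per cluster. Their test first builds a confidence interval for the average compliance rate, and then minimizes a studentized statistic over the denominators compatible with that interval. Their main theorem, Proposition 3 of their article, says that the test has asymptotic level $\alpha$.

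\subsection{Our contribution}

We give a simpler proof of this theorem. The difficulty lies in the variance estimator of \citet{fogarty2018a}, which both steps of the test use. The existing proof computes its probability limit. This takes a law of large numbers for a weighted sum of squares, another for the cross product with each covariate, convergence of the inverse Gram matrix, and removal of the leverage weights. Supplementary Material A reviews this and related work.

We replace all four steps by one inequality, which holds for every assignment, and the expectation of its remainder (Lemma~\ref{lem:bound}). We never show that the estimator converges or concentrates, and we compute neither its mean nor its variance. The other ingredients are standard: the representation of a paired difference by a random sign, Lyapunov's central limit theorem, and the union bound of \citet{berger1994}.

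Section~\ref{sec:setup} fixes notation. Section~\ref{sec:inference} states the inequality and its consequence for studentized means, and recovers ZHMY's results on the pooled effect ratio. Section~\ref{sec:acer} states the main theorem as Proposition~\ref{prop:main}. Its complete proof is Supplementary Material B.1--B.4.

\section{Notation and setup}\label{sec:setup}

\subsection{Potential outcomes and IV assumptions}\label{subsec:model}

Cluster $j\in\{1,2\}$ of pair $k\in\{1,\dots,K\}$ has $n_{kj}$ individuals, each with a binary treatment and a real outcome. Let $Z_{kj}=1$ if the cluster receives the higher of the two encouragement doses in its pair, and $Z_{kj}=0$ otherwise. Only cluster totals matter below. Write $d_{Tkj}$ and $r_{Tkj}$ for the number treated and the total outcome under the higher dose, and $d_{Ckj}$ and $r_{Ckj}$ for the same quantities under the lower dose. These potential outcomes are well defined under ZHMY's assumptions (A1), stable unit treatment values, and (A2), the exclusion restriction. The observed totals $(D_{kj},R_{kj})$ equal $(d_{Tkj},r_{Tkj})$ if $Z_{kj}=1$ and $(d_{Ckj},r_{Ckj})$ otherwise.

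We work in ZHMY's randomization model. All probabilities are conditional on the potential outcomes, the covariates and the unordered doses in each pair, and
\begin{equation}\label{eq:signs}
\varepsilon_k=Z_{k1}-Z_{k2},\quad k=1,\dots,K,\quad\text{are independent and uniform on }\{-1,1\}.
\end{equation}
This is the form in which unconfoundedness (A4), together with matching, enters their analysis. Their relevance assumption (A3$'$) gives, for a specified $\iota_{\min}>0$,
\begin{equation}\label{eq:relevance}
\CO^*_{kj}:=d_{Tkj}-d_{Ckj}\ \ge\ n_{kj}\,\iota_{\min}\qquad\text{for all }k,j.
\end{equation}
Limits are taken as $K\to\infty$, and all population quantities may depend on $K$.

\subsection{Paired differences and the variance estimator}

Let $\Delta=(\Delta_{Tkj},\Delta_{Ckj})$ be any array of cluster-level potential responses. The encouraged-minus-control difference in pair $k$ is $\Delta_{Tk1}-\Delta_{Ck2}$ if $\varepsilon_k=1$ and $\Delta_{Tk2}-\Delta_{Ck1}$ if $\varepsilon_k=-1$. It therefore equals $\tau_k+\varepsilon_ka_k$, where
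\begin{equation}\label{eq:decomp}
\tau_k=\frac12\sum_{j=1}^2(\Delta_{Tkj}-\Delta_{Ckj}),\qquad
a_k=\frac12(\Delta_{Tk1}+\Delta_{Ck1}-\Delta_{Tk2}-\Delta_{Ck2}).
\end{equation}
Put
\[
\xi=(\varepsilon_1a_1,\dots,\varepsilon_Ka_K)^T,\qquad \sigma^2=\sum_{k=1}^Ka_k^2 .
\]
Then $\sigma^2$ is the variance of the sum of the paired differences. It is also the squared Euclidean length $\|\xi\|^2$, \emph{whatever the assignment}.

Let $Q$ be a $K\times p$ matrix of rank $p<K$ that does not depend on the assignment. Let $H_Q$ be the orthogonal projection onto its column space, with diagonal entries $h_{Qk}$. For $x\in\mathbb R^K$, write $\overline x$ for the mean of its entries, and define
\[
S_Q^2(x)=\frac1K\,\|(I-H_Q)Wx\|^2,\qquad W=\mathrm{diag}\{(1-h_{Qk})^{-1/2}\}.
\]
This is the variance estimator used by ZHMY. Its definition requires $h_{Qk}<1$, which we assume throughout.

\section{Randomization-based inference}\label{sec:inference}

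\subsection{A lower bound for the variance estimator}

A variance estimate that is too large does no harm to the level of a test. We therefore need only a lower bound, and Lemma~\ref{lem:bound} provides it.

\begin{lemma}\label{lem:bound}
Let $Y=\mu+\xi$, where $\mu\in\mathbb R^K$ is nonrandom. Let $P$ be the orthogonal projection onto the span of $\mu$ and the columns of $W^{-1}Q$. Then
\[
KS_Q^2(Y)\ge\sigma^2-\|P\xi\|^2\ \text{ for every assignment},\qquad
\E\|P\xi\|^2\le\Big\{(p+1)\sum_{k=1}^Ka_k^4\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
See Supplementary Material B, where the propositions below are also proved.
\end{proof}

The analyst does not know $\mu$, but the proof is free to regress on it. Effect heterogeneity of any size then costs one extra dimension. The lemma suggests the only regularity condition we use.

\begin{conditionR}
The array $\Delta$ satisfies $\eta_K\to0$, where
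$\eta_K=\sigma^{-2}\{(p+1)\sum_ka_k^4\}^{1/2}$ if $\sigma>0$ and $\eta_K=0$ if $\sigma=0$.
\end{conditionR}

\begin{proposition}\label{prop:t}
Assume \eqref{eq:signs} and Condition R, and let $Y=\mu+\xi$ with $\mu$ nonrandom. Along any sequence of $K$ with $\sigma>0$, the ratio $K(\overline Y-\overline\mu)/\sigma$ is asymptotically standard normal. Moreover, for each $z>0$,
\begin{equation}\label{eq:t}
\limsup_{K\to\infty}\ \pr\big\{\sqrt K\,|\overline Y-\overline\mu|>z\,S_Q(Y)\big\}\le2\{1-\Phi(z)\},
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{proposition}

\begin{remark}
Condition R follows from ZHMY's Conditions S1--S3; see Supplementary Material B.1. It does not involve the pair effects $\tau_k$, and it involves $Q$ only through $p$. For fixed $p$ and $\sigma>0$ it is equivalent to $\max_ka_k^2/\sigma^2\to0$. When $\sum_ka_k^4=O(K)$ and $\sigma^2/K$ is bounded away from zero, it allows any $p=o(K)$.
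\end{remark}

\subsection{Pooled effect ratio (PER)}

The pooled effect ratio is $\sum_{k,j}(r_{Tkj}-r_{Ckj})/\sum_{k,j}(d_{Tkj}-d_{Ckj})$. It equals $\lambda_0$ exactly when $\overline\tau=0$ for the array $(r_{Tkj}-\lambda_0d_{Tkj},\,r_{Ckj}-\lambda_0d_{Ckj})$. Thus Proposition~\ref{prop:t} with $\mu=\tau$ gives ZHMY's central limit theorem (their Proposition 1) and the validity of their test for this estimand.

The limit of the variance estimator (their Proposition 2) is useful for comparing choices of $Q$. We record it for completeness; the main theorem does not use it.

\begin{proposition}\label{prop:limit}
Assume \eqref{eq:signs}, Condition S1 and $\max_kh_{Qk}\to0$, and let $Y=\tau+\xi$. Then
\[
S_Q^2(Y)=K^{-1}\sigma^2+K^{-1}\tau^T(I-H_Q)\tau+o_p(1).
\]
If $Q'=[Q,B]$ also has vanishing maximum leverage and $Q^TB=0$, then
$S_Q^2(Y)-S_{Q'}^2(Y)=K^{-1}\tau^TB(B^TB)^{-1}B^T\tau+o_p(1)$.
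\end{proposition}

\section{Average cluster effect ratio (ACER)}\label{sec:acer}

\subsection{The estimand and the testing procedure}

The effect ratio of cluster $kj$ and the average cluster effect ratio are
\[
\beta_{kj}=\frac{r_{Tkj}-r_{Ckj}}{\CO^*_{kj}},\qquad
\lambda_{\mathrm{ACER}}=\frac1{2K}\sum_{k,j}\beta_{kj}.
\]
The true configuration $\bCO^*=(\CO^*_{kj})$ is not observed. For a candidate configuration $\bCO=(\CO_{kj})$ and a hypothesized value $\lambda_0$, put
\[
\overline\iota(\bCO)=\frac1{2K}\sum_{k,j}\frac{\CO_{kj}}{n_{kj}},\qquad
V_k(\bCO)=\sum_{j=1}^2(2Z_{kj}-1)\frac{R_{kj}}{\CO_{kj}}-\lambda_0,\qquad
D_k=\sum_{j=1}^2(2Z_{kj}-1)\frac{D_{kj}}{n_{kj}}.
\]
Let $V(\bCO)$ and $D$ be the corresponding vectors of length $K$, and set
\[
\delta(\bCO)=\sqrt K\,|\overline V(\bCO)|\big/S_Q\{V(\bCO)\}.
\]
We read $0/0$ as $0$, $x/0$ as $\infty$ for $x>0$, and an empty infimum as $\infty$.

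\medskip
\noindent\textbf{Algorithm 1} (ZHMY's test of $\lambda_{\mathrm{ACER}}=\lambda_0$ at level $\alpha\in(0,1)$). Let $z=\Phi^{-1}(1-\alpha/4)$.
\begin{enumerate}
\item Form the interval $I_{\alpha/2}=\big[\,\overline D-zS_Q(D)/\sqrt K,\ \overline D+zS_Q(D)/\sqrt K\,\big]$.
\item Let $\delta_{\min}$ be the infimum of $\delta(\bCO)$ over integer configurations with $\overline\iota(\bCO)\in I_{\alpha/2}$ and
\begin{equation}\label{eq:box}
n_{kj}\,\iota_{\min}\le\CO_{kj}\le Z_{kj}D_{kj}+(1-Z_{kj})(n_{kj}-D_{kj})\qquad\text{for all }k,j.
\end{equation}
\item Reject if $\delta_{\min}>z$.
\end{enumerate}

\subsection{Asymptotic validity}

As in ZHMY, regularity conditions are placed on two arrays $(\Delta_{Tkj},\Delta_{Ckj})$, one for each of the statistics in the test:
\[
\text{the outcome array }\Big(\frac{r_{Tkj}}{\CO^*_{kj}},\frac{r_{Ckj}}{\CO^*_{kj}}\Big)
\quad\text{and the treatment array }\Big(\frac{d_{Tkj}}{n_{kj}},\frac{d_{Ckj}}{n_{kj}}\Big).
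\]

\begin{proposition}[Main theorem]\label{prop:main}
Assume the model of Section~\ref{subsec:model}, with any $\iota_{\min}>0$. Suppose that the outcome and treatment arrays satisfy Conditions S1--S3 or, more generally, Condition R. If $\lambda_{\mathrm{ACER}}=\lambda_0$, then
\[
\limsup_{K\to\infty}\ \pr(\text{Algorithm 1 rejects})\le\alpha .
\]
\end{proposition}

\begin{remark}\label{rem:scope}
Proposition~\ref{prop:main} contains ZHMY's theorem. Two points in their wording need comment. First, their Condition S2 asks only that $\sigma^2/K$ have a finite limit, but their verification of Lyapunov's condition divides by this limit, so it is tacitly positive. We make this explicit; the theorem is false if positivity is simply dropped for either array. Second, their $Q$ is arbitrary subject to their regularity conditions, and S3 forces $p=o(K)$. With $p<K$ as the only restriction, the theorem is again false. Supplementary Material C gives the counterexamples.
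\end{remark}

\section*{Supplementary Material}

Parts A, B and C follow the references. They contain a literature review, the proofs, and the examples mentioned in Remark~\ref{rem:scope}.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2026)]{bai2026}
Bai, Y., Huang, X., Romano, J.~P., Shaikh, A.~M., and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

\bibitem[Baiocchi et~al.(2010)]{baiocchi2010}
Baiocchi, M., Small, D.~S., Lorch, S., and Rosenbaum, P.~R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. \emph{Journal of the American Statistical Association}, 105:1285--1296.

\bibitem[Berger and Boos(1994)]{berger1994}
Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association}, 89:1012--1016.

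\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley, New York.

\bibitem[Chen and Feng(2027)]{chenfeng}
Chen, X. and Feng, X. (2027). On regression and leave-one-out adjustment in paired experiments. arXiv:2612.50458.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, X., Kiesel, J.~W., and Woody, J.~R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

\bibitem[Fogarty(2018a)]{fogarty2018a}
Fogarty, C.~B. (2018a). On mitigating the analytical limitations of finely stratified experiments. \emph{Journal of the Royal Statistical Society, Series B}, 80:1035--1056. Results are numbered as in arXiv:1706.06469.

\bibitem[Fogarty(2018b)]{fogarty2018b}
Fogarty, C.~B. (2018b). Regression-assisted inference for the average treatment effect in paired experiments. \emph{Biometrika}, 105:994--1000.

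\bibitem[Fogarty(2019)]{fogarty2019}
Fogarty, C.~B. (2019). Testing weak nulls in matched observational studies. arXiv:1908.07352.

\bibitem[Imai(2008)]{imai2008}
Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. \emph{Statistics in Medicine}, 27:4857--4873.

\bibitem[Imai et~al.(2009)]{imai2009}
Imai, K., King, G., and Nall, C. (2009). The essential role of pair matching in cluster-randomized experiments, with application to the Mexican universal health insurance evaluation. \emph{Statistical Science}, 24:29--53.

\bibitem[Silvapulle(1996)]{silvapulle1996}
Silvapulle, M.~J. (1996). A test in the presence of nuisance parameters. \emph{Journal of the American Statistical Association}, 91:1690--1693.

\bibitem[Zhang et~al.(2020)]{zhang2020}
Zhang, B., Heng, S., Mackay, E.~J., and Ye, T. (2020). Bridging preference-based instrumental variable studies and cluster-randomized encouragement experiments: study design, noncompliance, and average cluster effect ratio. arXiv:2007.06772.

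\end{thebibliography}

\clearpage
\section*{Supplementary Material A: Literature Review}

\citet{imai2008} showed that the sample variance of the paired differences is conservative in expectation. \citet{fogarty2018a} introduced the estimator $S_Q^2$, computed its bias (his Proposition 1), and found its probability limit under fourth-moment and convergence conditions on the outcomes and covariates (his Theorem 2). \citet{fogarty2019} relies on these two results for sensitivity analysis, and ZHMY adapt them to effect ratios. More recently, \citet[Theorem 3.1]{bai2026} showed, under regularity conditions, that a variance estimator which concentrates around its mean gives valid intervals exactly when it is asymptotically biased upward. Their Appendix B examines Fogarty's estimator. In these works validity comes from a two-sided approximation of the estimator. Lemma~\ref{lem:bound} is one-sided, which is why it needs no control of the covariates, the leverages or the pair effects.

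The representation \eqref{eq:decomp} is well known; see \citet{fogarty2018b} and \citet[equation (2.1)]{chenfeng}. The latter authors also obtain valid intervals in paired experiments with high leverage or large effect deviations. They study regression-adjusted and leave-one-out estimators with a fixed number of covariates, where the regressors change sign with the assignment, so their statistics differ from those here. For completely randomized experiments, \citet[Proposition 2.1]{chen2026} write a variance estimator exactly as a sum of squared population residuals minus a correction. Their identity and the last equality in \eqref{eq:key} below are both forms of the usual least-squares decomposition. What we add is to compare $S_Q^2$ with an unweighted regression that includes the unknown mean vector. We are not aware of an earlier use of this comparison for Fogarty's estimator.

The estimand, Algorithm 1 and the constraints \eqref{eq:box} are due to ZHMY. Taking the least favorable value of a nuisance parameter over a confidence set, and adding the two error probabilities, is the method of \citet{berger1994} and \citet{silvapulle1996}. At this step ZHMY's Section B.7 applies an unconditional level bound after conditioning on coverage of the first-step interval. The union bound in B.4 needs no such conditioning.

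\section*{Supplementary Material B: Proofs}

\subsection*{B.1: Regularity Conditions}

In our notation, ZHMY's conditions on an array $\Delta$ and on $Q=(q_{kv})$ are as follows.
\begin{description}
\item[S1.] $\sum_{k,j}(\Delta_{Tkj}^4+\Delta_{Ckj}^4)=O(K)$.
\item[S2.] $\sigma^2/K$ and $\|\tau\|^2/K$ have finite limits, the first being positive (see Remark~\ref{rem:scope}).
\item[S3.] $\sum_kq_{kv}^4=O(K)$ for each $v$, $Q^T\tau/K$ has a finite limit, $Q^TQ/K$ has a finite positive definite limit, and $\max_kh_{Qk}\to0$.
\end{description}
They imply Condition R. Indeed, S1 gives $\sum_ka_k^4=O(K)$, S2 gives $\sigma^{-4}=O(K^{-2})$, and S3 gives $p=\sum_kh_{Qk}=o(K)$. Hence $\eta_K^2=O\{(p+1)/K\}\to0$.

\subsection*{B.2: Proof of Lemma~\ref{lem:bound}}

The diagonal entries of $W$ are at least $1$, so $\|Wx\|\ge\|x\|$ for all $x$. For every $b\in\mathbb R^p$, the vector $\mu-W^{-1}Qb$ lies in the range of $P$. Therefore
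\begin{equation}\label{eq:key}
KS_Q^2(Y)=\min_b\|WY-Qb\|^2\ \ge\ \min_b\|\xi+\mu-W^{-1}Qb\|^2\ \ge\ \|(I-P)\xi\|^2=\sigma^2-\|P\xi\|^2 .
\end{equation}
The projection $P$ is nonrandom, with $0\le P_{kk}\le1$ and $\sum_kP_{kk}=\mathrm{rank}(P)\le p+1$. The signs $\varepsilon_k$ are uncorrelated, so the Cauchy--Schwarz inequality gives
\[
\E\|P\xi\|^2=\E(\xi^TP\xi)=\sum_kP_{kk}a_k^2\le\Big\{(p+1)\sum_ka_k^4\Big\}^{1/2}.\tag*{$\square$}
\]

\subsection*{B.3: Proof of Proposition~\ref{prop:t}}

If $\sigma=0$, then $Y=\mu$ and the event in \eqref{eq:t} is empty. We may thus restrict attention to those $K$ with $\sigma>0$. Put $G=\sum_k\xi_k/\sigma=K(\overline Y-\overline\mu)/\sigma$.

Lyapunov's theorem \citep[Theorem 27.3]{billingsley1995} states that, for a triangular array of independent centered variables $\xi_k$ with total variance $\sigma^2$, the sum $\sum_k\xi_k/\sigma$ is asymptotically standard normal if $\sum_k\E\xi_k^4/\sigma^4\to0$. Here this ratio is $\sum_ka_k^4/\sigma^4\le\eta_K^2$, which proves the first claim.

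Fix $t\in(0,1)$. By Lemma~\ref{lem:bound} and Markov's inequality, $KS_Q^2(Y)\ge(1-t)\sigma^2$ outside an event of probability at most $\eta_K/t$. Hence
\[
\pr\big\{\sqrt K\,|\overline Y-\overline\mu|>zS_Q(Y)\big\}\le\pr\big(|G|>z\sqrt{1-t}\,\big)+\eta_K/t .
\]
Let $K\to\infty$ and then $t\downarrow0$. \hfill$\square$

\subsection*{B.4: Proof of Proposition~\ref{prop:main}}

The true configuration $\bCO^*$ has integer entries and satisfies \eqref{eq:box} for every assignment. The lower bound is \eqref{eq:relevance}, and the upper bound holds because $d_{Tkj}-d_{Ckj}\le\min(d_{Tkj},\,n_{kj}-d_{Ckj})$. So $\delta_{\min}\le\delta(\bCO^*)$ whenever $\overline\iota(\bCO^*)\in I_{\alpha/2}$. Writing $V^*=V(\bCO^*)$, we obtain
\begin{equation}\label{eq:union}
\pr(\delta_{\min}>z)\le\pr\big\{\sqrt K\,|\overline D-\overline\iota(\bCO^*)|>zS_Q(D)\big\}
+\pr\big\{\sqrt K\,|\overline{V^*}|>zS_Q(V^*)\big\}.
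\end{equation}
By \eqref{eq:decomp}, applied to the treatment and outcome arrays respectively, both $D$ and $V^*$ have the form $\mu+\xi$. For $D$ we have $\mu_k=\frac12\sum_j\CO^*_{kj}/n_{kj}$, so $\overline\mu=\overline\iota(\bCO^*)$. For $V^*$ we have $\mu_k=\frac12(\beta_{k1}+\beta_{k2})-\lambda_0$, so $\overline\mu=0$ under the null hypothesis. By Proposition~\ref{prop:t}, each term on the right of \eqref{eq:union} has limit superior at most $2\{1-\Phi(z)\}=\alpha/2$. \hfill$\square$

\subsection*{B.5: Proof of Proposition~\ref{prop:limit}}

By S1, $\|\tau\|^2$ and $\sigma^2$ are $O(K)$, and $\max_ka_k^2=O(K^{1/2})$. In particular $\|Y\|=O(K^{1/2})$ uniformly over assignments. Since $W-I$ tends to zero in operator norm, $KS_Q^2(Y)=\|(I-H_Q)Y\|^2+o(K)$. With $v=(I-H_Q)\tau$,
\[
\|(I-H_Q)Y\|^2=\sigma^2+\|v\|^2+2v^T\xi-\|H_Q\xi\|^2 .
\]
The last two terms are $o_p(K)$, because
\[
\E(v^T\xi)^2\le\|v\|^2\max_ka_k^2=O(K^{3/2}),\qquad
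\E\|H_Q\xi\|^2\le\sigma^2\max_kh_{Qk}=o(K).
\]
This proves the first claim. The second follows by subtraction, since $H_{Q'}=H_Q+B(B^TB)^{-1}B^T$. \hfill$\square$

\section*{Supplementary Material C: Examples on the Scope of the Theorem}

In all three examples $\alpha=0.1$, so $z\approx1.96<2$. Also $\CO^*_{kj}=1$ and $r_{Tkj}=r_{Ckj}=:r_{kj}$, so the null hypothesis with $\lambda_0=0$ is true. The first two examples take $Q=\bm e$, the column of ones, for which
\[
KS_{\bm e}^2(x)=\frac{K\sum_kx_k^2-(\sum_kx_k)^2}{K-1}.
\]
They satisfy every part of S1--S3 except positivity of the limit of $\sigma^2/K$.

\begin{example}[Degenerate outcome array]\label{ex:outcome}
Let each cluster consist of one complier, so that $n_{kj}=d_{Tkj}=1$ and $d_{Ckj}=0$, and take $\iota_{\min}=1$. Then $D=\bm e$, and $\bCO^*$ is the only feasible configuration. Let $r_{k1}=1$ for $k\le4$, and let all other outcomes be $0$. Then $V^*=(\varepsilon_1,\dots,\varepsilon_4,0,\dots,0)^T$. For $K>4$, if the four signs agree then $\delta_{\min}^2=16(K-1)/(4K-16)>4$. The rejection probability is therefore at least $1/8>\alpha$.
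\end{example}

\begin{example}[Degenerate treatment array]
Take $n_{kj}=2$ and $\iota_{\min}=1/2$. Let $(d_{Tk1},d_{Ck1})=(2,1)$ for $k\le4$, and $(d_{Tkj},d_{Ckj})=(1,0)$ in all other clusters. Let $r_{k1}=1$ and $r_{k2}=0$ for all $k$, so that the outcome array has $\sigma^2=K$. Here $D_k=(1+\varepsilon_k)/2$ for $k\le4$ and $D_k=1/2$ otherwise.

If the first four signs are all $-1$, then $I_{\alpha/2}$ has center $1/2-2/K$ and half-width less than $2/K$. No configuration is then feasible, and the test rejects. For any assignment, the upper end of $I_{\alpha/2}$ is $1/2+O(1/K)$, so a feasible configuration has only $O(1)$ entries different from $1$. Since $V_k(\bCO)=\varepsilon_k/\CO_{k1}$, there is a constant $C$ such that
\[
\delta_{\min}\ge\frac{\sqrt{K-1}}{K}\Big(\Big|\sum_{k>4}\varepsilon_k\Big|-C\Big).
\]
The right side is independent of the first four signs, and exceeds $z$ with probability tending to $0.05$. The limit inferior of the rejection probability is thus at least $1/16+(15/16)(0.05)>\alpha$.
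\end{example}

\begin{example}[Too many covariates]
Use the clusters of Example~\ref{ex:outcome}, now with $r_{k1}=1$ and $r_{k2}=0$ for all $k$. Let $K$ be even, and let the $K-1$ columns of $Q$ span the orthogonal complement of $(1,-1,\dots,1,-1)^T$. Then $W=\sqrt K\,I$ and
\[
\delta_{\min}=\Big|\sum_k\varepsilon_k\Big|\Big/\Big|\sum_k(-1)^k\varepsilon_k\Big| .
\]
This converges in distribution to the absolute value of a standard Cauchy variable, so the rejection probability tends to $1-(2/\pi)\arctan z\approx0.30>\alpha$.
\end{example}

\end{document}
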